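# WORST-CASE COMPARISON OF EXACT AND RANDOMIZED $C_L$ IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized versions of Mallows' $C_L$ and of generalized cross-validation replace a trace by an average over $q$ simulated probes. For kernel estimates of a $C^2$ function, Girard (1998) proved that this multiplies the asymptotic mean of the excess error by less than $1+1/q$, and he conjectured the same for other settings. With Gaussian errors and probes, we show that the bound fails for a limit law in trigonometric regression. For a kernel estimate of a fixed, less smooth function, the ratio of the actual expectations even grows at least like a power of $n$ along a subsequence.

We then find what replaces the bound for $C_L$. We allow arbitrary means and all ordered smoothers satisfying a regularity condition, which covers nested least squares and splines with polynomial spectra. For fixed $q$, the worst inflation of the expected excess error plus $\sigma^2/n$ is $n^{2/(q+4)+o(1)}$. No selector that knows the smoother only through runs on the data and on $q$ adaptively chosen vectors has a smaller exponent over this class. A number of probes of order $\log n$ is necessary for bounded worst-case inflation and sufficient for inflation $1+\epsilon$.

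*Key words and phrases.* Bandwidth selection, $C_L$ method, randomized GCV, ordered smoothers, trace estimation, moderate deviations, lower bounds.

## 1. Introduction

Suppose that we observe

$$\mathbf y=\mathbf m+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

and estimate $\mathbf m$ by $A_h\mathbf y$, where the matrix $A_h$ depends on a smoothing parameter $h$. Let $\Delta(h)=n^{-1}\|A_h\mathbf y-\mathbf m\|^2$ and $M(h)=E\Delta(h)$, with minimizers $\hat h_0$ and $h_0$. We measure a selector $\hat h$ by its regret

$$\mathcal R(\hat h)=n\sigma^{-2}E[\Delta(\hat h)-\Delta(\hat h_0)].\tag{1.2}$$

The criterion of Mallows (1973) is

$$\mathrm{CL}(h)=n^{-1}\|(I-A_h)\mathbf y\|^2+2\sigma^2n^{-1}\operatorname{tr}A_h .$$

Generalized cross-validation (GCV) instead divides the first term by $(1-n^{-1}\operatorname{tr}A_h)^2$. For problems in which the trace is expensive, Girard (1989) proposed running the smoother on simulated vectors $\mathbf w^1,\dots,\mathbf w^q$. Here these probes are standard normal, and independent of each other and of $\mathbf y$. The criterion RCL replaces $\operatorname{tr}A_h$ by the average of the $\langle\mathbf w^j,A_h\mathbf w^j\rangle$. The criterion RGCV replaces $n^{-1}\operatorname{tr}A_h$ by the average of the $\langle\mathbf w^j,A_h\mathbf w^j\rangle/\|\mathbf w^j\|^2$. We write $\mathcal R_q$ for the regret of RCL, and $q=\infty$ stands for exact CL.

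Extending Härdle, Hall and Marron (1988), Girard (1998) found the limit law of $n[\Delta(\hat h)-\Delta(\hat h_0)]$ for all these selectors, for kernel estimates of a fixed $C^2$ function. Randomization multiplies the mean of that law by

$$1+C_*/q,\qquad 0<C_*<1 .\tag{1.3}$$

(His notation for $q$ is $n_{\mathrm R}$.) Ten probes therefore cost less than 10%. His Remark 3.1 asks when this approximation is inaccurate. His Remark 3.2 conjectures (1.3) for the other settings in which the exact selector has a limit law.

Other earlier results do not settle these questions. First-order optimality of the randomized criteria is due to Girard (1991). For ordered smoothers, Kneip (1994) bounded the excess risk of CL by the square root of the best risk, in the units of (1.2); see also Tibshirani and Rosset (2019) and Bellec and Yang (2019). Such bounds can be far larger than the regret at a given $\mathbf m$, so they do not compare two selectors there. The information bounds of Hall and Johnstone (1992) put no limit on computation. Lower bounds for trace estimation were given by Wimmer, Wu and Zhang (2014), Meyer, Musco, Musco and Woodruff (2021) and Woodruff, Zhang and Zhang (2022). They concern the accuracy of a trace, and for adaptive algorithms they leave constants unspecified. In our problem those constants become exponents of $n$.

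The mechanism that defeats (1.3) is a near tie. Suppose two smoothers differ by about $p$ degrees of freedom, and their risks differ by $t$ standard deviations of the criterion. Occasional mistakes then cost about $\sqrt p\,e^{-t^2/2}$, which is bounded when $t^2=\log p$. If randomization multiplies the variance by $1+\gamma/q$, this cost becomes $p^{\gamma/(2q+2\gamma)}$. We show that the worst relevant value is $\gamma=4$, and that nothing worse happens in a regular ordered family.

Section 2 gives two counterexamples. Section 3 determines the regret at every $\mathbf m$, up to a factor $n^{o(1)}$, for regular ordered families. It follows that $(1+\mathcal R_q)/(1+\mathcal R_\infty)$ is at most $n^{2/(q+4)+o(1)}$. A finer argument shows that this ratio is close to 1 when $q$ is a large multiple of $\log n$. Section 4 shows that neither the exponent nor the order $\log n$ can be improved by any other use of $q$ runs. Proofs are in the Appendix.

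## 2. Two counterexamples

In this section $\mathbf m=(m(i/n))_{i\le n}$ for a function $m$ of period 1. The first example has limit laws along the full sequence of sample sizes, and they violate (1.3).

**THEOREM 2.1.** *Let $m$ be a fixed trigonometric polynomial, and let $A_h$, $h=0,1,\dots,\lceil n/2\rceil-1$, be the least squares projection on the trigonometric polynomials of degree at most $h$. For CL, and for RCL with $q=1$, $n\sigma^{-2}[\Delta(\hat h)-\Delta(\hat h_0)]$ converges in distribution. The mean of the limit is less than $2.7$ for CL and equals $6$ for RCL.*

The ratio exceeds $2.2$, whereas (1.3) would make it less than 2. The random walk description of CL used in the proof is that of Shibata (1976) and Woodroofe (1982).

This example is parametric in nature. The next is nonparametric, and the inflation is unbounded. Let $K$ be an even probability density in the Schwartz class with nonnegative Fourier transform. The Gaussian density qualifies, as does the convolution square of an even, smooth, compactly supported density. Consider the periodic kernel estimate

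$$[A_h]_{ij}=\frac1{nh}\sum_{l\in\mathbb Z}K\Big(\frac{i-j+ln}{nh}\Big),\qquad n^{-1+\epsilon}\le h\le n^{-\epsilon},\tag{2.1}$$

where $0<\epsilon<1/5$ is fixed.

**THEOREM 2.2.** *For each $\nu\in(1,2)$ there are a periodic function $m$ of Hölder smoothness $\nu$ and a sequence of sample sizes with the following property. For every fixed $q$, eventually along this sequence, the estimate (2.1) satisfies*

$$\mathcal R_\infty\le(\log n)^7,\qquad \mathcal R_q\ge n^{1/\{(2\nu+1)(3q+2)\}}.$$

*The same bounds hold for GCV and RGCV, respectively.*

REMARK 2.1. Theorem 2.2 does not contradict the theorems of Girard (1998), which assume $m\in C^2$ and concern limit laws. Here the risk has a second local minimum, a possibility known from density estimation [Marron and Wand (1992)]. It is selected with probability tending to zero, yet it dominates the regret of the randomized criteria. We do not claim that the exponent is sharp for kernels.

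## 3. Randomized criteria for ordered smoothers

Following Kneip (1994), we call a compact family of symmetric matrices *ordered* if they have a common orthonormal eigenbasis and their vectors of eigenvalues lie in $[0,1]^n$ and are totally ordered coordinatewise. For two such vectors $a\ne b$, put $d=a-b$ and $\bar a=(a+b)/2$. We call the family *$\kappa$-regular* if, for every pair,

$$\omega\sum_i|d_i|\le\kappa\sum_i d_i^2\,\bar a_i(1-\bar a_i),\qquad \omega:=\max_{i:\,d_i\ne0}\frac{|d_i|}{1-\bar a_i}.\tag{3.1}$$

This condition does not involve $\mathbf m$.

REMARK 3.1. Every nested family of orthogonal projections is 8-regular. For ridge regression and splines, $a_i=(1+h\rho_i)^{-1}$. If $b$ corresponds to $h'>h$ and $\tau=1-h/h'$, then $d_i=\tau a_i(1-b_i)$. Hence $\omega\le2\tau$ and $\sum|d_i|\le\tau\operatorname{tr}A_h$. So (3.1) holds with $\kappa=4c^{-7}$ if each $A_h$ has at least $c\operatorname{tr}A_h$ eigenvalues in $[c,1-c]$. This is the case when $\rho_i\asymp i^p$ with $p>1$, apart from a fixed number of zeros, and $n^{-p}\le h\le1$.

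Define

$$N=2+\min\{n,\ nM(h_0)/\sigma^2\},\qquad g(h)=n\sigma^{-2}[M(h)-M(h_0)].$$

Let $v_q(h)$ be the larger of the variances of $n\sigma^{-2}[\Delta(h)-\Delta(h_0)]$ and $n\sigma^{-2}[\mathrm{RCL}(h)-\mathrm{RCL}(h_0)]$. With $\|\cdot\|_F$ the Frobenius norm, put

$$\Omega_q=1+\sup_{h}\ \|A_h-A_{h_0}\|_F\exp\Big\{-\frac{g(h)^2}{2v_q(h)}\Big\},$$

where terms with $A_h=A_{h_0}$ are zero. This deterministic quantity governs the regret.

**THEOREM 3.1.** *For every $\kappa$ and $\epsilon>0$ there is a constant $C$ such that, under (1.1), for every $\kappa$-regular ordered family, every $\mathbf m$ and every $1\le q\le\infty$,*

$$C^{-1}N^{-\epsilon}\,\Omega_q\le1+\mathcal R_q\le CN^{\epsilon}\,\Omega_q .$$

**THEOREM 3.2.** *Under the same assumptions, with $C$ depending only on $\kappa$ and $\epsilon$:*

(a) *for every finite $q\ge1$,*

$$1+\mathcal R_q\le CN^{2/(q+4)+\epsilon}(1+\mathcal R_\infty)^{q/(q+4)};$$

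(b) *if $q\ge C\log N$, then $|\mathcal R_q-\mathcal R_\infty|\le\epsilon(1+\mathcal R_\infty)$.*

REMARK 3.2. The factor (1.3) comes from comparing the probe noise with the fluctuation of $\mathrm{CL}-\Delta$. Rare mistakes are governed by the fluctuations of CL and $\Delta$ separately. Each may have only a quarter of the variance of their difference. This is why $4/q$ takes the place of $1/q$.

REMARK 3.3. The main step is a lower bound for the regret at a single $\mathbf m$ (Lemma 4). One must exclude the possibility that criterion and loss fluctuate strongly but together. We do so using the negative dependence between their quadratic parts, a phenomenon discussed by Härdle, Hall and Marron (1988) and Hall and Johnstone (1992). We have not proved Theorems 3.1 and 3.2 for GCV, or without (3.1).

## 4. Comparison with all selectors using the same number of runs

A *run* on a vector $\mathbf v$ returns $A_h\mathbf v$ for all $h$. A *$q$-run selector* knows $\mathbf y$ and $\sigma$, receives the run on $\mathbf y$, and makes $q$ further runs before choosing $h$. Each input may depend on the data, on earlier outputs and on auxiliary randomness. The selector has no other access to the matrices, and its other computations are unrestricted. RCL and RGCV are $q$-run selectors. So are procedures using deflation, correlated probes or resampled residuals within this budget.

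**THEOREM 4.1.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $1\le q\le\log n$. For every $q$-run selector $\hat h$ there are a 9-regular ordered family of two smoothers and a mean $\mathbf m$, with $M(h_0)\le\sigma^2$, for which*

$$\mathcal R(\hat h)\ge c\Big(\frac n{\log^5n}\Big)^{2/(q+4)}(1+\mathcal R_\infty).$$

Theorems 3.2 and 4.1 give the following.

**COROLLARY 4.2.** *Fix $\kappa\ge9$, and let the supremum below range over all $\kappa$-regular ordered families and all $\mathbf m$. For fixed $q\ge1$,*

$$\inf_{q\text{-run }\hat h}\ \sup\ \frac{1+\mathcal R(\hat h)}{1+\mathcal R_\infty}=n^{2/(q+4)+o(1)},$$

*and RCL attains this exponent. If $q=o(\log n)$, the left side tends to infinity. If $q/\log n\to\infty$, the supremum for RCL tends to 1.*

REMARK 4.1. The exponent is $2/5$ for one probe and $1/7$ for ten. Variance reduction, suggested in Remark 3.4 of Girard (1998), cannot lower it over this class. The lower bound uses families whose eigenspaces are unknown to the selector. It does not exclude gains for a smoother of known structure, or gains from averaging several fits instead of selecting one.

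## APPENDIX

We take $\sigma=1$. Ties are broken by any measurable rule.

**PROOF OF THEOREM 2.1.** With probability tending to 1, the loss is minimized at the degree of $m$, and neither criterion selects a smaller degree. Each further degree adds two coordinates of pure noise. The limit is therefore $2\Gamma_{\hat k}$, where $\Gamma_k$ is a random walk with unit exponential steps and $\hat k\ge0$ maximizes $\Gamma_k-2T_k$. Here $T_k=k$ for CL, and $T$ is an independent copy of $\Gamma$ for RCL. The maximizer is almost surely finite and unique.

For a random walk $S_k$ with $S_0=0$, negative drift and finite variance, $E\max_kS_k=\sum_{k\ge1}k^{-1}E(S_k)_+<\infty$ [Spitzer (1956)]. Apply this to $t\Gamma_k-2T_k$ and differentiate at $t=1$, which convexity justifies:

$$E\Gamma_{\hat k}=\sum_{k\ge1}k^{-1}E[\Gamma_k;\ \Gamma_k>2T_k]=\sum_{k\ge1}P(\Gamma_{k+1}>2T_k).$$

For CL the $k$th term is $P\{\mathrm{Poisson}(2k)\le k\}\le2(2/e)^k/\sqrt{2\pi k}$. The sum is thus at most

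$$3e^{-2}+13e^{-4}+\frac{2(2/e)^3}{\sqrt{6\pi}\,(1-2/e)}<1.35.$$

For RCL, merging two Poisson processes shows that the $k$th term is $P\{\mathrm{Bin}(2k,2/3)\le k\}$. A simple random walk with upward probability $2/3$ visits $-2j$ on average $3\cdot4^{-j}$ times. Summing over $j\ge0$ and removing time zero gives $E\Gamma_{\hat k}=3$. □

**Notation for ordered smoothers.** Constants $c,C>0$ depend only on $\kappa$, unless stated otherwise. In the common eigenbasis write $y_i=\theta_i+\varepsilon_i$. We identify a smoother with its eigenvalue vector $a$, and $a^*$ corresponds to $h_0$. Let $L$ and $U_q$ be $n\Delta$ and $n\,\mathrm{RCL}$, minus their values at $a^*$. Both have mean $g$. Put

$$X_L=L-g,\qquad X_q=U_q-g=X_\infty+Y.$$

With $d=a-a^*$ and $\bar a=(a+a^*)/2$,

$$\begin{aligned}g&=2\sum d_i\{\bar a_i-(1-\bar a_i)\theta_i^2\},\\ X_L&=2\sum d_i\{\bar a_i(\varepsilon_i^2-1)-(1-2\bar a_i)\theta_i\varepsilon_i\},\\ X_\infty&=-2\sum d_i(1-\bar a_i)(\varepsilon_i^2-1+2\theta_i\varepsilon_i),\\ Y&=2\sum d_i(W_i-1),\end{aligned}\tag{A.1}$$

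where the $W_i$ are independent $\chi^2_q/q$ variables. The same formulas give the increments between any two members. Comparing coefficients, and using $\bar a_i^2+(1-\bar a_i)^2\ge1/2$, we get

$$\operatorname{cov}(X_L,X_q)\le\tfrac12\operatorname{var}X_q,\qquad \operatorname{var}Y\le\frac2q(\operatorname{var}X_L+\operatorname{var}X_\infty).\tag{A.2}$$

Let $s(a,b)^2=\sum(a_i-b_i)^2(1+\theta_i^2)$, $s(a)=s(a,a^*)$ and $\mathcal B(r)=\{a:s(a)\le r\}$. For any pair, (3.1) gives $\|d\|_\infty\le\omega\le\kappa\|d\|_\infty/4$. The formula for $g$ gives $\sum d_i^2\theta_i^2\le\omega(\|d\|_1+|g(a)-g(b)|/2)$. Hence

$$\begin{gathered}\|d\|^2\le\kappa\sum d_i^2\bar a_i(1-\bar a_i),\\ s(a,b)^2\le C\|d\|^2+C\min(1,\|d\|)\,|g(a)-g(b)|.\end{gathered}\tag{A.3}$$

In particular, the variances of $L(a)$ and $U_q(a)$ lie between $c\|a-a^*\|^2$ and $Cs(a)^2$. Since $(x-x')^2\le x^2+x'^2$ for $x,x'\ge0$, we also have $s(a)^2\le g(a)+2nM(h_0)$. Together with (A.3) and $\|d\|^2\le n$, this yields

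$$g(a)\ge cs(a)^2\quad\text{if }s(a)\ge C\sqrt N.\tag{A.4}$$

Each increment has the form $X=\sum\{\alpha_i(\xi_i^2-1)+\beta_i\xi_i\}$ with independent standard normal $\xi_i$. Let $v=\operatorname{var}X$ and $A=\max|\alpha_i|$. Bernstein's inequality reads

$$P(X\ge x)\le\exp\{-x^2/(2v+4Ax)\}.\tag{A.5}$$

Also $\log Ee^{uX}=\frac12u^2v\{1+O(|u|A)\}$ for $|u|A\le1/4$. The Gärtner–Ellis theorem therefore gives

$$P(X\ge t\sqrt v)=e^{-(1+o(1))t^2/2}\quad\text{as }t\to\infty,\ tA/\sqrt v\to0.\tag{A.6}$$

The first lemma is a standard chaining bound; compare Kneip (1994). The covering is that of Bellec and Yang (2019).

**LEMMA 1.** *Let $X$ be a linear combination of $X_L,X_\infty,Y$ with bounded coefficients. For $r,x\ge1$ and $0<\beta\le2$, with probability at least $1-e^{-x}$,*

$$\sup\{|X(a)-X(b)|:\ a,b\in\mathcal B(r),\ s(a,b)\le\beta r\}\le C\beta^{1/3}(r\sqrt x+\sqrt r\,x).$$

*For $X=Y$, one may replace $x$ by $x/q$ on the right.*

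PROOF. If $a$ and $b$ are on the same side of $a^*$, then $s(a,b)^2\le|s(a)^2-s(b)^2|$. So on either side the sets $\{j\rho^2\le s(a)^2\le(j+1)\rho^2\}$ are order intervals of diameter at most $\rho$. We call them *cells of mesh $\rho$*. At most $2+2r^2/\rho^2$ of them cover $\mathcal B(r)$.

An increment over distance $\rho$ has $v\le C\rho^2$ and $A\le C\min(1,\rho)\le C\sqrt\rho$. For $Y$, both bounds are divided by $q$. Chain through the meshes $\rho_l=2^{-l}\beta r$, applying (A.5) with failure probability $e^{-x_l}$, where $x_l=Cx\{l+\log(4/\beta)\}$. The supremum is then at most $C\sum_{l\ge0}(\rho_l\sqrt{x_l}+\sqrt{\rho_l}\,x_l)$, which gives the bound. □

Given a level $G\ge1$, put $r_k=e^kG$, $S_0=\mathcal B(r_0)$ and $S_k=\mathcal B(r_k)\setminus\mathcal B(r_{k-1})$. Let $O_k(\beta)$ be the sum of the suprema in Lemma 1 for $X_L,X_\infty,Y$ with $r=r_k$, and let $O_k=O_k(2)$. Apply Lemma 1 for $x\ge4(k+1)$, and bound the overshoot by the Cauchy–Schwarz inequality. For every event $F$, this gives

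$$E[O_k(\beta);F]\le C\beta^{1/3}r_k\big\{\sqrt{k+1}\,P(F)+e^{-2k}\sqrt{P(F)}\big\}.\tag{A.7}$$

By (A.4) and Lemma 1 with $x=r_k$, for $Z=L$ or $U_q$,

$$P(\operatorname{argmin}Z\in S_k)\le e^{-r_k}\quad\text{if }k\ge1,\ r_k\ge C\sqrt N.\tag{A.8}$$

**LEMMA 2.** *Let $Z=L$ or $U_q$. Suppose that either*

(i) *$E(-Z(a))_+\le G$ for all $a$, or*

(ii) *$\|a-a^*\|\exp\{-g(a)^2/(2\operatorname{var}Z(a))\}\le G$ for all $a\ne a^*$.*

*Then for $0<\epsilon\le1/2$ there is $k_\epsilon$, depending only on $\epsilon$ and $\kappa$, such that*

$$g^2\ge2(1-\epsilon)k\operatorname{var}Z\quad\text{and}\quad g\ge cr_k\sqrt k\qquad\text{on }S_k,\ k\ge k_\epsilon.\tag{A.9}$$

PROOF. If $g(a)>s(a)^{3/2}$, both inequalities hold for large $k$. Otherwise (A.3) shows that $\|a-a^*\|^2$ and $v=\operatorname{var}Z(a)$ are of exact order $r_k^2$. It then suffices to prove the first inequality, which is immediate under (ii). If it fails, put $t^2=2(1-\epsilon)k$. By (A.6), for large $k$,

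$$E(-Z(a))_+\ge\sqrt v\,P\{g(a)-Z(a)\ge(t+1)\sqrt v\}\ge cr_ke^{-(1-\epsilon/2)k}>G,$$

contrary to (i). □

**LEMMA 3.** *Let $X$ be as in Lemma 1 and let $0<\alpha'<\alpha$. If $f^2\ge2\alpha k\operatorname{var}X$ and $f\ge cr_k\sqrt k$ on $S_k$, then*

$$P\{X(a)\ge f(a)\text{ for some }a\in S_k\}\le C_{\alpha,\alpha'}e^{-\alpha'k}.$$

PROOF. Fix $\eta>0$ and take $k$ large. For small $\beta$, Lemma 1 shows that, except with probability $e^{-\alpha k}$, $X$ oscillates by at most $\eta cr_k\sqrt k$ on the intersection of $S_k$ with each cell of mesh $\beta r_k$. In each nonempty intersection fix a point $a_j$ where $f$ is within $\eta cr_k\sqrt k$ of its infimum. The event then requires $X(a_j)\ge(1-2\eta)f(a_j)$ for one of $C\beta^{-2}$ points. Apply (A.5), noting that $f/k\to\infty$, and take $\eta$ small. □

**LEMMA 4.** *Let $1\le q\le\infty$ and let $\tilde a$ minimize $U_q$. Then*

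$$Eg(\tilde a)+E[-\min U_q]+E[-\min L]\le C(1+\mathcal R_q).$$

PROOF. Take

$$G=1-EX_q(\tilde a)=1+Eg(\tilde a)+E[-\min U_q].$$

Lemma 2(i) gives (A.9) for $U_q$. By (A.7) with $F=\{\tilde a\in S_k\}$, we have $E|X_L(\tilde a)|\le C\{G+Eg(\tilde a)\}\le CG$. Thus $E[-\min L]=\mathcal R_q-EL(\tilde a)\le\mathcal R_q+CG$. It remains to prove $G\le C(1+\mathcal R_q)$, and we may assume that $G$ is large.

*Step 1: distant selections.* Let $B_k$ be the event that some $a\in S_k$ has $U_q(a)\le0$ and $-X_q(a)>4L(a)$. At such a point, for $0<\lambda<1$,

$$X:=-X_q-\lambda(X_L+X_q/4)\ge(1+\lambda)g .$$

By (A.2), $\operatorname{var}X\le(1+3\lambda/2)\operatorname{var}X_q+C\lambda^2r_k^2$. Hence (A.9) gives

$$\frac{2k\operatorname{var}X}{(1+\lambda)^2g^2}\le\frac{(1+3\lambda/2)/(1-\epsilon)+C\lambda^2}{(1+\lambda)^2}<1,$$

if $\lambda$ and then $\epsilon$ are small. By Lemma 3, $P(B_k)\le Ce^{-\alpha'k}$ for some $\alpha'>1$. So by (A.7) there is a constant $k_0$ with

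$$\sum_{k>k_0}E[O_k;B_k]\le G/4.$$

On $\{\tilde a\in S_k\}\setminus B_k$, we have $-X_q(\tilde a)\le4\{L(\tilde a)-\min L\}$.

*Step 2: a dichotomy.* Choose a constant $\beta$ with $EO_0(\beta)\le G/4$. Choose a constant $T$ with $EO_{k_0}^2/(TG)\le G/4$. Suppose that $g>TG$ throughout $\mathcal B(r_{k_0})\setminus\mathcal B(\beta G)$. If $\tilde a$ lies in this set, then $-X_q(\tilde a)>TG$, and so $-X_q(\tilde a)\le O_{k_0}^2/(TG)$. Adding the contributions of the three regions gives $G-1\le4\mathcal R_q+3G/4$, as required.

Otherwise there is $a^0$ with $\beta G<s(a^0)\le r_{k_0}$ and $g(a^0)\le TG$. By (A.3), $d=a^0-a^*$ has norm of exact order $G$.

*Step 3: a close competitor.* Put $u=d/\|d\|$. Let $x$ be a large constant, on which $c$ and $C$ will not depend. Under a new law $P'$, let $\varepsilon_i$ have variance $1+xu_i$. For large $G$ we have $|xu_i|\le1/2$, and

$$E(dP'/dP)^2=\prod(1-x^2u_i^2)^{-1/2}\le e^{x^2}.$$

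Under $P'$ the means of $U_q(a)$ and $L(a)$ are $g(a)-x\pi(a)$ and $g(a)+x\chi(a)$, where

$$\pi(a)=\sum u_i\{(1-a_i^*)^2-(1-a_i)^2\},\qquad \chi(a)=\sum u_i(a_i^2-a_i^{*2}).$$

Both $\pi$ and $\chi$ increase as $a$ moves in the direction from $a^*$ to $a^0$.

Lemma 1 applies equally to the processes centered under $P'$. With $P'$-probability at least $1/2$, they are bounded by $Cr_k\sqrt{\log(k+2)}$ on every $S_k$. By (A.9) they are then bounded by $g+CG$ everywhere. On this event, $U_q(\tilde a)\le U_q(a^0)$ gives the first of the inequalities

$$\pi(a^0)-\pi(\tilde a)\le CG/x,\qquad L(\tilde a)\ge x\chi(\tilde a)-CG,$$

and the second is immediate.

Let $b$ be the median of $a^*,a^0,\tilde a$ in the order of the family. Either $b=a^0$ or, by (A.3),

$$\frac{2\|a^0-b\|^2}{\kappa\|d\|}\le\pi(a^0)-\pi(b)\le\frac{CG}x .$$

Thus $\|a^0-b\|\le CG/\sqrt x$. For large $x$ this excludes $b=a^*$, and

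$$\chi(\tilde a)\ge\chi(b)\ge2\|d\|/\kappa-2\|a^0-b\|\ge cG.$$

For large $x$, therefore, $P'\{L(\tilde a)\ge G\}\ge1/2$. The Cauchy–Schwarz inequality gives $P\{L(\tilde a)\ge G\}\ge e^{-x^2}/4$. Since $\min L\le0$, we conclude that $\mathcal R_q\ge e^{-x^2}G/4$. □

**PROOFS OF THEOREMS 3.1 AND 3.2(a).** By (A.4), the points with $s(a)\ge C\sqrt N$ contribute at most a constant to $\Omega_q$.

Take first $G=C(1+\mathcal R_q)$. Lemmas 4 and 2(i) give (A.9) for both $L$ and $U_q$. A point of $S_k$ then contributes at most $C_\epsilon Ge^{\epsilon k}$ to $\Omega_q$. Only $e^k\le C\sqrt N$ matters, so $\Omega_q\le C_\epsilon N^\epsilon G$.

Next take $G=\Omega_q$. By Lemmas 2(ii) and 3, the minimizers of $L$ and $U_q$ lie in $S_k$ with probability at most $C_\epsilon e^{-(1-\epsilon)k}$. Since $g(\tilde a)\le-X_q(\tilde a)$,

$$L(\tilde a)-\min L\le|X_q(\tilde a)|+|X_L(\tilde a)|+|X_L(\operatorname{argmin}L)|.$$

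Sum (A.7) over $k$, using (A.8) when $e^k\ge C\sqrt N$. This gives $\mathcal R_q\le C_\epsilon N^\epsilon G$ and proves Theorem 3.1.

Finally, (A.2) gives $v_q\le(1+4/q)v_\infty$, so

$$\|d\|e^{-g^2/2v_q}\le\|d\|^{4/(q+4)}\big(\|d\|e^{-g^2/2v_\infty}\big)^{q/(q+4)}.$$

Hence $\Omega_q\le CN^{2/(q+4)}\Omega_\infty^{q/(q+4)}$, and Theorem 3.2(a) follows from Theorem 3.1. □

For part (b), even a logarithmic loss is too much, so we compare the two selections directly. Let $\hat a$ minimize $U_\infty$. Call a pair $b\le b'$ a *$\rho$-barrier* if $\|b'-b\|\ge\rho$ and either all $a>b$, or all $a<b'$, satisfy $s(a)\ge\rho$. For such a pair put

$$D(\mathbf y)=\min_{a\le b}U_\infty(a)-\min_{a\ge b'}U_\infty(a).$$

**LEMMA 5.** *Let $\beta_1,\eta_1\in(0,1)$. There are $c_1,C_1$, depending only on $\beta_1,\eta_1,\kappa$, with the following property. For $k\ge0$, $\rho=\beta_1r_k$, any $\rho$-barrier and $0<\lambda\le c_1r_k$,*

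$$P(|D|\le\lambda)\le\eta_1e^{-2k}+C_1\mu e^{C_1\mu}P\{s(\hat a)\ge\rho\},\qquad \mu:=\lambda\sqrt{k+1}/r_k.$$

PROOF. Constants may now depend on $\beta_1$ and $\eta_1$. Put

$$\gamma_i=(1-b_i)^2-(1-b_i')^2,\qquad V=\sum\gamma_i^2y_i^2,\qquad v=EV .$$

By (A.3), $\sqrt v\ge\|\gamma\|\ge2\rho/\kappa$.

There is a constant $\zeta>0$ with $P(V<\zeta v)\le\eta_1e^{-2k}/2$. For large $k$ this follows from (A.5) with $\zeta=1/2$. For the remaining $k$, note that $V/v$ is a weighted average of the variables $y_i^2/(1+\theta_i^2)$, each of which is below $2\zeta$ with probability $O(\sqrt\zeta)$. If $V<\zeta v$, those below $2\zeta$ carry at least half of the weight. By Markov's inequality this has probability $O(\sqrt\zeta)$.

Let $T=\{|D|\le\lambda,\ V\ge\zeta v\}$. We may assume $P(T)\ge\eta_1e^{-2k}/2$. We shall construct many disjoint images of $T$ inside $\{s(\hat a)\ge\rho\}$.

Put $u=\gamma/\sqrt v\in[0,1]^n$ and $f_\tau(\mathbf y)_i=y_ie^{\pm\tau u_i}$. The sign is $+$ for the first kind of barrier and $-$ for the second. For $a\le b\le b'\le a'$, the coefficient of $y_i^2$ in $U_\infty(a)-U_\infty(a')$ is at least $\gamma_i$. So for $\mathbf y\in T$ and $0\le\tau\le1$,

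$$\pm\{D(f_\tau\mathbf y)-D(\mathbf y)\}\ge\tau\zeta\sqrt v/2 .$$

Set $\tau_1=5\lambda/(\zeta\sqrt v)$, which is at most $1/2$ for small $c_1$. Let $J=\lceil1/(2\tau_1\sqrt{k+1})\rceil\ge c/\mu$, so that $J\tau_1\le1$. On $f_{j\tau_1}T$, $1\le j\le J$, we have $\pm D>\lambda$, and hence $s(\hat a)\ge\rho$. These sets are disjoint from $T$. Since the $f_\tau$ form a group, they are also disjoint from each other.

With $z_i=e^{\pm\tau u_i}-1$, a change of variables gives $P(f_\tau T)=E[e^{\ell};T]$, where

$$\ell=\sum\{\log(1+z_i)-z_i\varepsilon_iy_i-z_i^2y_i^2/2\}.$$

Since $\sum u_i^2(1+\theta_i^2)=1$, we have $E\ell\ge-C\tau^2$. Also $\ell-E\ell$ satisfies (A.5) with variance at most $C\tau^2$ and $A\le C\tau e^{-k}$. As $\log(1/P(T))\le C(k+1)$, integrating (A.5) gives, for $\tau\le J\tau_1$,

$$E[\ell\mid T]\ge-C\tau\sqrt{k+1}\ge-C(1+\mu).$$

By Jensen's inequality, $P\{s(\hat a)\ge\rho\}\ge Je^{-C(1+\mu)}P(T)$. □

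**PROOF OF THEOREM 3.2(b).** Take $G=C(1+\mathcal R_\infty)$. By Lemma 4, $Eg(\hat a)\le G$, and (A.9) holds. Consequently, for each $\beta>0$,

$$\sum_{k\ge0}r_k\sqrt{k+1}\,P\{s(\hat a)\ge\beta r_k\}\le C_\beta G.\tag{A.10}$$

Fix $\beta,\eta\in(0,1/10)$, and let $\tilde a$ minimize $U_q$. Let $E_k$ be the event that both $\hat a$ and $\tilde a$ lie in $\mathcal B(r_k)$ and at least one lies in $S_k$. Let $F_k=E_k\cap\{s(\hat a,\tilde a)>\beta r_k\}$.

We claim that there is $\beta_1=\beta_1(\beta,\eta,\kappa)>0$ with the following property. For any $\eta'\in(0,1)$, if $q/\log N$ is large enough, then for all $k$,

$$P(F_k)\le\eta e^{-2k}+\eta'P\{s(\hat a)\ge\beta_1r_k\}.\tag{A.11}$$

For $k\ge C_\eta\log N$ this follows from (A.8). For the other $k$ we may assume $q\ge\Lambda(k+1)$, with $\Lambda$ as large as needed.

Except with probability $\eta e^{-2k}/3$, we have $O_k\le C_\eta r_k\sqrt{k+1}\le C_\eta r_k^{3/2}$. On $E_k$, both $g(\hat a)$ and $g(\tilde a)$ lie in $[0,O_k]$. So on $F_k$, outside this exceptional event, (A.3) gives

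$$\beta^2\le C\delta^2+C_\eta\sqrt\delta,\qquad \delta:=\|\hat a-\tilde a\|/r_k.$$

Hence $\delta\ge8\beta_1$ for a suitable $\beta_1$. Put $\rho=\beta_1r_k$.

There is a fixed list of $C\beta_1^{-2}$ barriers, one of which lies between any two points $a<a'$ of $\mathcal B(r_k)$ with $\|a'-a\|\ge8\rho$. To see this, cut the interval at $a^*$. By symmetry we may suppose $a^*\le a<a'$ and $\|a'-a\|\ge4\rho$. Let $b'$ be the least point of the cell of mesh $\rho$ containing $a'$. Let $b$ be the largest point below $b'$ with $\|b'-b\|\ge\rho$. Then $\|b'-a\|\ge3\rho$ and $a\le b\le b'\le a'$. Every point above $b$ is above $b'$ or within Euclidean distance $\rho$ of it, and so has $s\ge\rho$.

If a barrier lies between $\hat a$ and $\tilde a$, then $|D|\le\lambda$, where $\lambda$ is the oscillation of $Y$ on $\mathcal B(r_k)$. This $\lambda$ is independent of $\mathbf y$, so Lemma 5 applies conditionally on it. Choose $\eta_1$ so that the first terms in Lemma 5 sum to at most $\eta e^{-2k}/3$ over the list. By the last assertion of Lemma 1, for some $c_2>0$ and large $\Lambda$,

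$$P(\lambda>c_1r_k)\le e^{-c_2q}\le\eta e^{-2k}/3,\qquad P(\mu>Cx/\sqrt\Lambda)\le e^{-x}\quad(x\ge1).$$

Thus $E\mu e^{C_1\mu}\to0$ as $\Lambda\to\infty$, uniformly in $k$. This proves (A.11).

Now $L=U_\infty-X_\infty+X_L$ and $0\le U_\infty(\tilde a)-U_\infty(\hat a)\le|Y(\tilde a)-Y(\hat a)|$. Therefore

$$|\mathcal R_q-\mathcal R_\infty|\le\sum_kE[O_k(\beta);E_k\setminus F_k]+\sum_kE[O_k;F_k].$$

For $k\ge1$, we have $s(\hat a)\ge r_k/4$ on $E_k\setminus F_k$. By (A.7), (A.10) and (A.11), the right side is at most

$$CG\big(\beta^{1/3}+\sqrt{\eta+\eta'}+C_{\beta_1}\eta'\big).$$

Choose $\beta$ and $\eta$, and then $\eta'$, small enough. □

**PROOF OF THEOREM 4.1.** Constants are now absolute. Put

$$p=\lfloor n/\log^5n\rfloor,\qquad r=\Big\lceil\frac{2\sqrt{2p\log p}}{q+4}\Big\rceil,\qquad g=\frac{(q+4)r}2,\qquad t=\frac g{\sqrt{2p}}.$$

Then $t^2=\log p+o(1)$. We use two equally likely hypotheses, with parameters

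$$(k_+,S_+)=(p+r,\,0),\qquad (k_-,S_-)=(p-r,\,(q+2)r).$$

Fix a unit vector $\mathbf u$. Under either hypothesis, let $\Pi$ be a uniformly random orthogonal projection of rank $k$ in $\mathbf u^\perp$. Given $\Pi$, let $\boldsymbol\theta\sim N(0,(S/k)\Pi)$. With $b=p+r-g$ and $\eta=(\log p)^{-4}$, set

$$A_0=0,\qquad A_1=\Pi+\eta\mathbf u\mathbf u^T,\qquad \mathbf m=\boldsymbol\theta+\{b/(2\eta-\eta^2)\}^{1/2}\mathbf u.$$

For large $n$ this family is 9-regular and $M(1)\le1$. Note that $k_\pm-S_\pm-b=\pm g$. The direction $\mathbf u$ balances the two risks while adding almost no noise.

*Step 1: the exact criterion.* Let $Z_0=\|\Pi\mathbf y\|^2\sim(1+S/k)\chi^2_k$ and $\xi=Z_0-k-S$. Except on an event of probability smaller than any power of $1/p$,

$$|\langle\mathbf u,\boldsymbol\varepsilon\rangle|\le\log p,\qquad \big|\|\boldsymbol\theta\|^2+\langle\boldsymbol\theta,\boldsymbol\varepsilon\rangle-S\big|\le p^{1/3}.$$

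The exceptional event contributes $o(1)$ to all regrets. Outside it, expanding the squares gives

$$\begin{aligned}n[\Delta(1)-\Delta(0)]&=\pm g+\xi+O(\sqrt p/\log p),\\ n[\mathrm{CL}(1)-\mathrm{CL}(0)]&=\pm g-\xi+O(\sqrt p/\log p).\end{aligned}\tag{A.12}$$

So CL errs only if $|\xi|\ge g-C\sqrt p/\log p$, and it then loses at most $3|\xi|$. By Stirling's formula, on $[-3t,3t]$ the density of $\xi/\sqrt{2p}$ is the standard normal density times $\exp O(t^3/\sqrt p)$. Using (A.5) outside this range, we find that the prior mean of $\mathcal R_\infty$ is at most $C\sqrt p\,e^{-t^2/2}+o(1)\le C$.

*Step 2: what the runs reveal.* We use rotational invariance, a familiar device in matrix-vector lower bounds [e.g., Braverman, Hazan, Simchowitz and Woodworth (2020)]. Give $\mathbf u$ and $\eta$ to the selector and work in $\mathbf u^\perp$, of dimension $n'=n-1$. A run then amounts to a multiplication by $\Pi$.

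The run on $\mathbf y$ reveals a plane spanned by one vector in the range of $\Pi$ and one in its kernel. Their directions form a uniform orthonormal pair. Their squared lengths are $Z_0$ and an independent $Z_0'\sim\chi^2_{n'-k}$.

Inductively, before the $j$th further run, $\Pi$ is known on an invariant subspace of dimension $2j$. On the orthogonal complement it is conditionally a uniform projection of rank $k-j$. We may take the next input $\mathbf v$ to be a unit vector in that complement. The output is

$$\Pi\mathbf v=B_j\mathbf v+\sqrt{B_j(1-B_j)}\,\mathbf v',\qquad B_j\sim\mathrm{Beta}\Big(\frac{k-j}2,\frac{n'-k-j}2\Big).$$

Here $B_j$ is independent of the past, and $\mathbf v'$ is an independent uniform unit vector orthogonal to $\mathbf v$ and to the known subspace. The plane spanned by $\mathbf v,\mathbf v'$ is invariant, and $\Pi$ has rank 1 on it. The conditional law of $\Pi$ is invariant under rotations of the remaining space, so the induction continues.

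The data and all outputs can thus be simulated, without knowing the hypothesis, from $Z_0,Z_0'$ and independent variables

$$Z_j\sim\chi^2_{k-j},\qquad Z_j'\sim\chi^2_{n'-k-j},\qquad 1\le j\le q,$$

by setting $B_j=Z_j/(Z_j+Z_j')$. It suffices to treat randomized decisions based on these variables.

*Step 3: the testing bound.* The two laws of $(Z_j')$ have Kullback–Leibler divergence $O(qr^2/n)=o(1)$. Their overlap, the integral of the smaller density, tends to 1.

Center each $Z_j$ at the midpoint of its two means and divide by $\sqrt{2p}$. The resulting vector $\mathbf z=(z_0,\dots,z_q)$ has mean $\pm\boldsymbol\zeta$, where

$$\boldsymbol\zeta=\frac{(-qr/2,\,r,\dots,r)}{\sqrt{2p}},\qquad \|\boldsymbol\zeta\|^2=\frac q{q+4}\,t^2.$$

Consider the set

$$\mathcal Z=\{|\langle\mathbf z,\boldsymbol\zeta\rangle|\le1,\ \max_j|z_j|\le t/4\}.$$

Its standard Gaussian measure is at least $c/t-2(q+1)e^{-t^2/32}\ge c'/t$. By Stirling's formula, on $\mathcal Z$ the two densities are those of $N(\pm\boldsymbol\zeta,I)$ times $\exp O(qt^3/\sqrt p)$. Their overlap on $\mathcal Z$ is therefore at least $ct^{-1}e^{-\|\boldsymbol\zeta\|^2/2}$.

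The overlap of product laws is at least the product of the overlaps. So, with probability at least $ct^{-1}e^{-\|\boldsymbol\zeta\|^2/2}$, we have $|z_0|\le t/4$ and the selector chooses $A_1$ under $+$ or $A_0$ under $-$. Since $\xi=\sqrt{2p}\,z_0\pm qr/2$, (A.12) shows that this choice costs at least $g/2$. The prior mean of $\mathcal R(\hat h)$ is thus at least

$$c\sqrt p\,\exp\Big\{-\frac{qt^2}{2(q+4)}\Big\}-o(1)\ge c'p^{2/(q+4)}.$$

The prior mean of $1+\mathcal R_\infty$ is bounded. Some $(\Pi,\boldsymbol\theta)$ therefore satisfies the stated inequality. □

**PROOF OF THEOREM 2.2.** Let

$$\phi(x)=\int K(z)\cos(2\pi xz)\,dz,\qquad \psi=2\phi-\phi^2,\qquad k_2=\int\phi^2,\qquad \mu_0=\frac{k_2}{\max_{x>0}x\psi(x)}.$$

Fix $q$ and a nonconstant trigonometric polynomial $m_0$. Constants may depend on these and on $K$. We first treat

$$m(x)=m_0(x)+\sqrt{2\mu J/n}\,\cos2\pi Jx,\qquad J=\lfloor n^{1/(2\nu+1)}\rfloor,\tag{A.13}$$

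with $\mu\in[\mu_0/2,2\mu_0]$ to be chosen.

*Step 1: the two minima.* By Poisson summation, the eigenvalue of $A_h$ at frequency $|j|\le n/2$ is $\phi(hj)\in[0,1]$, up to an error smaller than every power of $1/n$. We may neglect this error. Let $M_0$ be $n$ times the risk for $m_0$. Then $M_0(h)=k_2/h+nb(h)+o(1)$, with $b$ smooth and $b(h)\sim ch^4$. Let $h_*\asymp n^{-1/5}$ minimize $k_2/h+nb(h)$.

Define $L,U_q,g,s$ as before, with reference point $h_*$. Formulas (A.1) and (A.2) did not use the ordering, and

$$g(h)=M_0(h)-M_0(h_*)-\mu J\psi(Jh)+o(1).$$

For $h\ge(h_*/J)^{1/2}$, the added cosine contributes $o(1)$ to $g$ and $s^2$, and

$$g(h)\ge cs(h)^2-1.\tag{A.14}$$

For $h/h_*\in[1/2,2]$, this follows by comparing both sides with $h_*^{-1}(h/h_*-1)^2$. Elsewhere it follows from $s^2\le2M_0(h)+o(1)$ and $M_0(h)-M_0(h_*)\ge cM_0(h)$.

For $h<(h_*/J)^{1/2}$, with $x=Jh$,

$$hg(h)=k_2-\mu x\psi(x)+o(1),\qquad s(h)^2\le C/h.$$

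As $x\psi(x)$ vanishes at $0$ and $\infty$, (A.14) holds outside an interval $\mathcal I=[x_1/J,x_2/J]$ with $x_1,x_2$ fixed. Uniformly on $\mathcal I$,

$$\begin{aligned}h\operatorname{var}U_q&=2\!\int\!\psi^2+4\mu x\psi(x)^2+8k_2/q+o(1),\\ h\operatorname{var}L&=2\!\int\!\phi^4+4\mu x\phi(x)^2\{1-\phi(x)\}^2+o(1).\end{aligned}$$

In particular, $\operatorname{var}L\le\operatorname{var}U_\infty$ on $\mathcal I$ for large $n$.

Let $t_q=\min_{\mathcal I}g/\sqrt{\operatorname{var}U_q}$. The value $t_\infty$ is of order $\sqrt J$ at $\mu=\mu_0/2$ and negative at $\mu=2\mu_0$. Choose $\mu$ so that $t_\infty=\sqrt{\log J}$. At the minimizing point, $\mu x\psi(x)=k_2+o(1)$. Since $\psi\le1$ and $\int\psi^2<4k_2$,

$$c\log J\le t_q^2\le\Big(\frac q{q+\gamma}+o(1)\Big)\log J,\qquad \gamma:=\frac{8k_2}{2\int\psi^2+4k_2}>\frac23 .$$

*Step 2: uniform bounds.* Put $\ell=\log^2n$. Apply (A.5) on a grid of polynomial size and interpolate. Except with probability smaller than any power of $1/n$, the increments of $X_L,X_\infty,Y$ between any $h,h'$ are at most $\ell\{1+s(h,h')\}$. The exceptional event is negligible for the regrets.

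In the same way, uniformly in $h$, the residual sum of squares is $n+O(\ell\sqrt n+h^{-1}+nh^4+J)$ and the trace estimates are $O(1/h)$. Also $\|\mathbf w^j\|^2=n+O(\ell\sqrt n)$. Thus $n(\mathrm{RGCV}-\mathrm{RCL})$ and $n(\mathrm{GCV}-\mathrm{CL})$ are

$$O\big(h^{-1}\{\ell/\sqrt n+(nh)^{-1}+h^4+J/n\}\big).$$

As $J\le n^{1/3}$, this is $o(1)$ for $h\ge n^{-2/5}$ and $o(g(h))$ for smaller $h$. What follows therefore applies to both kinds of criterion.

By (A.14), outside $\mathcal I$ the increments of the loss and the criteria are at least $-C\ell^2$, and a selected point has $L\le C\ell^2$. On $\mathcal I$, a grid of $O(\ell^2)$ points approximates the centered processes within $O(\sqrt J/\ell)$. Let $X$ be a fixed linear combination of them with variance of order $J$ on $\mathcal I$. For $0\le t=O(\sqrt{\log J})$, (A.5) gives

$$P\{X\ge t\sqrt{\operatorname{var}X}-1\text{ somewhere on }\mathcal I\}\le C\ell^2e^{-t^2/2}.\tag{A.15}$$

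*Step 3: the regrets.* By (A.15), the exact criterion or the loss is minimized in $\mathcal I$ with probability at most $C\ell^2J^{-1/2}$. The excess of $L$ is then at most $C\ell\sqrt J$. So the exact regret is $O(\ell^3)$.

By (A.6), with probability $e^{-(1+o(1))t_q^2/2}$ we have $U_q\le-\sqrt{\operatorname{var}U_q}$ at the point defining $t_q$. The randomized selection then lies in $\mathcal I$ and has $U_q\le1$. If it also has $L\le g/4$, then $-X_q-X_L/2\ge11g/8-1$ there. By (A.2), this combination has variance at most $\frac74\operatorname{var}U_q$. Since $(11/8)^2>7/4$, (A.15) shows that the last event has relatively negligible probability. As $g\ge c\sqrt J$ on $\mathcal I$, the randomized regret is at least

$$c\sqrt J\,e^{-(1+o(1))t_q^2/2}\ge J^{\gamma/(2q+2\gamma)-o(1)}.$$

Because $\gamma>2/3$, the bounds of the theorem hold strictly for (A.13) when $n$ is large.

*Step 4: a fixed function.* Start from $\cos2\pi x$. At stage $l$, add a term as in (A.13), with $n_l$ so large that the strict bounds hold for all $q\le l$ and $J_l\ge2J_{l-1}$. For fixed $n$ the regrets are continuous in $\mathbf m$. Later terms can therefore be taken small enough to preserve all earlier bounds. The amplitudes are at most $2\sqrt{\mu_0}\,J_l^{-\nu}$, so the resulting lacunary series has Hölder smoothness $\nu$. □
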